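\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Hotelling Deflation on Symmetric Spiked Tensors\\ at Every Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Résumé.} Nous déterminons le comportement en grande dimension de la déflation de Hotelling pour un tenseur symétrique formé de composantes corrélées et d'un bruit gaussien. Une récurrence variationnelle explicite décrit toutes les étapes, sans hypothèse de convergence ni de puissance du signal, et donne la transition de phase de chacune d'elles.

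\medskip
\noindent\textbf{Abstract.} We determine the large-dimensional behavior of Hotelling's deflation on a symmetric tensor of order $d\ge3$ made of finitely many correlated spikes and Gaussian noise. For all weights, all correlations and any fixed number of steps, the estimated weights and alignments are close to those generated by an explicit recursion of finite-dimensional maximization problems, except with exponentially small probability. Neither convergence nor any lower bound on the signal strength is assumed. The recursion locates a discontinuous transition at every step between an aligned estimate and the noise floor, and it bounds the number of aligned steps by an explicit multiple of the signal energy.

\section{Introduction}

Latent variable learning and source separation often lead to the problem of recovering the terms of a symmetric tensor $X=\sum_{i=1}^r\beta_i x_i^{\otimes d}$ from a noisy observation \cite{AGHKT}. The simplest approach is Hotelling's deflation \cite{Hot}, which fits one rank-one term at a time to the current residual. Its error is controlled by perturbation bounds when the $x_i$ are orthogonal and the noise is small \cite{AGHKT,MHG}. For correlated $x_i$ it is biased even without noise \cite{SC}, and one would like to know exactly what it returns.

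Seddik, Goulart and Guillaud \cite{SGG} asked this question for Gaussian noise, fixed correlations and dimension $n\to\infty$. Using the random matrix method of \cite{GCC}, they stated a system of equations for the limits of the estimated weights and alignments. They assume that these limits exist, that the alignments are nonzero and that the weights exceed a spectral edge. They leave open the existence and uniqueness of solutions, and why a system that holds for critical points should describe the maximizers. The analyses of asymmetric deflation \cite{SGDG}, orthogonalized deflation \cite{SMD} and joint estimation \cite{QD} also assume convergence. An unconditional answer for a single step and a single spike is due to Jagannath, Lopatto and Miolane \cite{JLM}. For several spikes there are expected counts of critical points \cite{Pic} and non-asymptotic error bounds \cite{ADD}, but these do not describe the residual tensors. The difficulty is that, from the second step on, the subtracted terms depend on the noise through a global optimization.

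This paper treats all steps, for every order $d\ge3$ and every signal. We show that deflation follows a deterministic recursion whose $i$th step maximizes an explicit function of $r+i-1$ variables (Theorem~\ref{thm:main}). The recursion always has a solution, and it selects the global maximizers among all critical points. It also covers weak signals and the critical parameters themselves: a step is aligned or returns pure noise according to whether its maximum is above or below a constant $E_0(d)$. We deduce almost sure convergence for weakly correlated spikes with distinct weights, down to the exact threshold, and for almost all parameters when $r=2$ and $d=3$. The stationarity conditions of the recursion agree with the system of \cite{SGG} at the first step but not at the second (Section~\ref{sec:disc}).

The proof borrows two ideas. As in \cite{JLM}, we cut the sphere into slices and compute the maximum on each slice by the ground state formula for spherical spin glasses \cite{CS,JT}. As in Subag's work \cite{Sub} (see also \cite{Hua}), we use the Kac--Rice formula to replace conditioning on a random critical point by Gaussian conditioning at a fixed point. This works when the expected number of relevant critical points is subexponential, as is known in several models with a single optimization \cite{ABC,BCNS,ABL}. We prove that this remains true along the whole deflation sequence. We also prove an inequality showing that, whatever the previous steps were, the optimal slice is either the equator or a slice on which the ground state is explicit.

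\section{Spiked tensor and deflation recursion}\label{sec:model}

Let $\Sym^d(\R^n)$ be the space of symmetric tensors of order $d\ge3$, with the Frobenius inner product. We write $T\cdot u^m$ for the $m$-fold contraction with $u$. We identify $\R^m$ with the span of $e_1,\dots,e_m$ in any larger space, and likewise for tensors. For $B\in\Sym^{d-1}(\R^n)$, let $B\vee z$ be the symmetrization of $B\otimes z$, so that
\begin{equation}\label{eq:vee}
(B\vee z)\cdot u^d=(B\cdot u^{d-1})\langle z,u\rangle,\qquad
d\,\|B\vee z\|_F^2=\|B\|_F^2\|z\|^2+(d-1)\|B\cdot z\|_F^2 .
\end{equation}

The model is that of \cite{SGG}:
\[
S=X+G,\qquad X=\sum_{j=1}^r\beta_jx_j^{\otimes d},\qquad G=W/\sqrt n,
\]
where $W$ is a standard Gaussian vector of $\Sym^d(\R^n)$ and the unit vectors $x_j$ have a fixed Gram matrix $\alpha=(\alpha_{ij})$. By rotation invariance we take the $x_j$ to be the columns of $\alpha^{1/2}$. Thus $X\in\Sym^d(\R^r)$ does not depend on $n$, and this is the only property of $X$ that the main theorem uses. Deflation starts from $S_1=S$ and computes
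\[
\hat u_i\in\argmax_{\|u\|=1}S_i\cdot u^d,\qquad
\hat\lambda_i=S_i\cdot\hat u_i^d,\qquad
S_{i+1}=S_i-\hat\lambda_i\hat u_i^{\otimes d},
\]
with any measurable choice of maximizers. Put $\hat y_k=(\hat\lambda_i,\hat u_i)_{i\le k}$. The \emph{summary statistics} of a list $y=(\lambda_i,u_i)_{i\le k}$ are
\[
\Theta(y)=(\lambda_i,\ \bar u_i,\ \eta_{ij})_{i,j\le k},\qquad \eta_{ij}=\langle u_i,u_j\rangle,
\]
where $\bar u$ is the projection of $u$ on $\R^r$. They determine the alignments $\rho_{ij}=\langle u_i,x_j\rangle$.

We need a few constants depending only on $d$. The function $t\mapsto\log t+1-t+(1-t)^2/(dt)$ tends to $+\infty$ at $0$, vanishes at $1$, and has derivative $(1-t)((d-1)t-1)/(dt^2)$. Hence it has a unique zero $w$ in $(0,1)$, and $w<1/(d-1)$. Set
\[
\mu=1-w,\qquad \kappa=\sqrt{dw},\qquad \beta_c=\frac{\mu^{1-d/2}}{\kappa},\qquad
\ell(\tau)=\frac1{\sqrt d}\Big(\frac1\tau+(d-1)\tau\Big).
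\]
On $(0,(d-1)^{-1/2}]$ the function $\ell$ decreases strictly to $E_\infty=2\sqrt{(d-1)/d}$. The \emph{noise floor} is
\begin{equation}\label{eq:E0}
E_0=\ell(\sqrt w)=\kappa+\frac\mu\kappa=\frac\kappa\mu\log\frac1w\ >\ E_\infty .
\end{equation}
For $d=3$ one has $w\approx0.355$, $\beta_c\approx1.207$ and $E_0\approx1.657$.

We now define the limiting recursion. Before step $i$ it holds a tensor $M_i\in\Sym^d(\R^{r+i-1})$ and unit vectors $u_1,\dots,u_{i-1}\in\R^{r+i-1}$, starting from $M_1=X$. Let $B_1,B_2,\dots$ be the Gram--Schmidt orthonormalization of $u_1^{\otimes(d-1)},u_2^{\otimes(d-1)},\dots$ For $v$ in the unit ball of $\R^{r+i-1}$, put
\begin{equation}\tag{R}\label{eq:R}
\boxed{\begin{aligned}
p_i(v)&=\textstyle\sum_{j<i}(B_j\cdot v^{d-1})^2,\qquad
D_i=\big\{v:\ 1-\|v\|^2\le w\,(1-p_i(v))\big\},\\
F_i(v)&=M_i\cdot v^d+\sqrt{d\,(1-\|v\|^2)(1-p_i(v))},\qquad
\lambda_i=\max\Big\{E_0,\ \max_{D_i}F_i\Big\},\\
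u_i&=v_i+\sqrt{1-\|v_i\|^2}\;e_{r+i},\qquad
M_{i+1}=M_i+Z_i-\lambda_iu_i^{\otimes d}.
\end{aligned}}
\end{equation}
Here $(v_i,Z_i)$ is chosen in one of two ways.
\begin{itemize}
\item An \emph{aligned step} is allowed if $\max_{D_i}F_i\ge E_0$. It takes $v_i\in\argmax_{D_i}F_i$ and $Z_i=\sqrt d\,B_i\vee e_{r+i}$.
\item A \emph{null step} is allowed if $\max_{D_i}F_i\le E_0$. It takes $v_i=0$ and $Z_i=E_0\,B_i\vee e_{r+i}=E_0\,e_{r+i}^{\otimes d}$, so that $M_{i+1}=M_i$.
\end{itemize}
An \emph{orbit} of length $k$ is a list $o=(\lambda_i,u_i)_{i\le k}$ obtained in this way, and $\cO_k$ is the set of the corresponding $\Theta(o)$. There are several orbits only if a tie occurs. Note that $D_i$ contains the unit sphere and that $\|v\|^2\ge\mu$ on $D_i$.

For even $d$, replacing $v_i$ by $-v_i$ only changes the sign of $u_i$ and reflects the axis $e_{r+i}$. Uniqueness of orbits and convergence are then understood up to the signs of the $u_i$ and $\hat u_i$.

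\section{Main results}

\subsection{Associated spin glasses}

We use the following result of Chen and Sen \cite[Theorem 1, Propositions 1 and 3]{CS}. Let $\xi(t)=\sum_{l=1}^d\gamma_l^2t^l$, and let $Y$ be the centered Gaussian process on $\Sph^{N-1}$ with covariance $\xi(\langle\theta,\theta'\rangle)/N$. Then
\begin{equation}\label{eq:CS}
\lim_{N\to\infty}\Exp\max Y=\frac12\inf_\psi\Big\{\xi'(0)\psi(0)+\int_0^1\Big(\xi''\psi+\frac1\psi\Big)\Big\},
\end{equation}
where $\psi$ ranges over the \emph{admissible} functions, namely the continuous, positive, nonincreasing and concave ones. The limit is $\sqrt{\xi'(1)}$ if $\xi''(1)\le\xi'(1)$, and it is $E_0$ if $\xi(t)=t^d$. In the notation of \cite{CS}, $\psi(t)=L-\int_0^t\alpha$ and $1+z=1/w$. There the linear term is a deterministic field of strength $\gamma_1$. This gives the same limit, because the norm of a Gaussian field concentrates and the other terms are isotropic and independent of it.

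For $0\le q\le1$ and $0\le p\le q^{d-1}$, let $\cE(q,p)$ be the limit \eqref{eq:CS} for
\[
\xi_{q,p}(t)=(q+(1-q)t)^d-q^d-dp(1-q)t .
\]
The limit \eqref{eq:CS} is Lipschitz in $(\gamma_l)$, so $\cE$ is continuous. It vanishes at $q=1$. For $q<1$, the substitution $x=q+(1-q)t$, $\phi(x)=(1-q)\psi(t)$ gives
\begin{equation}\label{eq:E}
2\cE(q,p)=\inf_\phi\Big\{d(q^{d-1}-p)\phi(q)+\int_q^1d(d-1)x^{d-2}\phi(x)\,dx+\int_q^1\frac{dx}{\phi(x)}\Big\},
\end{equation}
over admissible $\phi$ on $[q,1]$. The two explicit cases become
\begin{equation}\label{eq:RS}
\cE(0,0)=E_0,\qquad \cE(q,p)=\sqrt{d(1-q)(1-p)}\quad\text{if }(d-1)(1-q)\le1-p .
\end{equation}
Moreover
\begin{equation}\label{eq:mono}
\cE(q',p')\le\cE(q,p)\qquad\text{if }q\le q'\text{ and }p\le p'.
\end{equation}
To see this, restrict $\phi$ to $[q',1]$ in \eqref{eq:E} and use $\phi\ge\phi(q')$ on $[q,q']$.

Bessel's inequality gives $p_i(v)\le\|v\|^{2d-2}$. We can therefore define the \emph{landscape} of step $i$ on the unit ball of $\R^{r+i-1}$ by
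\[
\Phi_i(v)=M_i\cdot v^d+\cE\big(\|v\|^2,p_i(v)\big).
\]
By \eqref{eq:RS}, $\Phi_i(0)=E_0$ and $\Phi_i=F_i$ on $D_i$. Our first result says that the rest of the ball, where replica symmetry may be broken, never contains a maximizer.

\begin{theorem}\label{thm:dich}
Every maximizer of $\Phi_i$ lies in $\{0\}\cup D_i$. Hence $\lambda_i=\max\Phi_i$, and the allowed choices of $v_i$ in \eqref{eq:R} are exactly the maximizers of $\Phi_i$.
\end{theorem}

\begin{proof}
We first show that
\[
f(t)=\mu^2t^d/\kappa^2+\mu t+\log(1-\mu t)<0\qquad\text{for }0<t<1 .
\]
(Up to scaling, this function defines the rank-one threshold in \cite{JLM}.) We have $f(0)=f(1)=0$, and $f'(t)$ has the sign of $t^{d-2}(1-\mu t)-w$. This expression equals $-w$ at $0$, increases until $t=(d-2)/((d-1)\mu)<1$, and then decreases to $0$ at $t=1$. So $f$ first decreases and then increases, which proves the claim.

Let $v\notin\{0\}\cup D_i$. The ray through $v$ meets the unit sphere in a point of $D_i$. By continuity, $v=tv_*$ with $0<t<1$ and $v_*\in D_i$, where $q_*=\|v_*\|^2$ and $p_*=p_i(v_*)$ satisfy $1-q_*=w(1-p_*)$. By homogeneity,
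\[
q:=\|v\|^2=t^2(\mu+wp_*)<t,\qquad p:=p_i(v)=t^{2d-2}p_* .
\]
In \eqref{eq:E} take $\phi(x)=(1-\mu\max\{x,t\})/\kappa$, and write $\phi_0=(1-\mu t)/\kappa$. After an integration by parts, the first two terms add up to
\[
d\phi(1)+\frac\mu\kappa(1-t^d)-dp\phi_0=E_0-\frac\mu\kappa t^d-p_*\,d\,t^{2d-2}\phi_0 .
\]
By \eqref{eq:E0}, the third term is
\[
\frac{t-q}{\phi_0}+\frac\kappa\mu\log\frac{1-\mu t}{w}
=E_0-\frac\mu\kappa t^d+\frac\kappa\mu f(t)-p_*\frac{wt^2}{\phi_0}.
\]
Since $dt^{2d-2}\phi_0+wt^2/\phi_0\ge2\kappa t^d$ and $\cE(q_*,p_*)=\kappa(1-p_*)$, we obtain
\[
\cE(q,p)<E_0-t^d\Big(\frac\mu\kappa+\kappa p_*\Big)=(1-t^d)E_0+t^d\cE(q_*,p_*).
\]
Adding $M_i\cdot v^d=t^dM_i\cdot v_*^d$ gives $\Phi_i(v)<(1-t^d)\Phi_i(0)+t^d\Phi_i(v_*)\le\max\Phi_i$.
\end{proof}

Next we check that the recursion never degenerates. Put
\[
s_i=\sqrt{1-\|v_i\|^2},\qquad \sigma_i=\sqrt{1-p_i(v_i)},\qquad \tau_i=s_i/\sigma_i .
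\]
The number $\sigma_i$ is the normalizing factor in the Gram--Schmidt definition of $B_i$.

\begin{lemma}\label{lem:orbit}
Along every orbit, $s_i>0$ and $\sigma_i>0$, and
\begin{equation}\label{eq:eig}
M_{i+1}\cdot u_i^{d-1}=0,\qquad Z_l\cdot u_i^{d-1}=0\quad(l>i).
\end{equation}
At an aligned step,
\begin{equation}\label{eq:tau}
\tau_i^2\le w,\qquad \lambda_i=\ell(\tau_i),\qquad \|Z_i\|_F^2=1+(d-1)\tau_i^2 .
\end{equation}
Each set $\cO_k$ is nonempty and compact.
\end{lemma}

\begin{proof}
The vector $Z_l\cdot z^{d-1}$ is a multiple of the gradient of $(B_l\cdot z^{d-1})\langle e_{r+l},z\rangle$. Both factors vanish at $z=u_i$ if $i<l$. This gives the second identity in \eqref{eq:eig} as soon as $Z_l$ is defined.

Assume the other claims for the steps before $i$. Then $u_1,\dots,u_{i-1}$ are linearly independent, and
\begin{equation}\label{eq:old}
M_i\cdot u_j^{d-1}=-\sum_{j<l<i}\lambda_l\eta_{lj}^{d-1}u_l\qquad(j<i).
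\end{equation}
The claims are immediate if step $i$ is null, so let it be aligned.

Suppose that $\|v_i\|=1$. If $p_i(v_i)<1$, then $(1-\epsilon)v_i\in D_i$ for small $\epsilon>0$, and $F_i$ is larger there by an amount of order $\sqrt\epsilon$. This is impossible, so $p_i(v_i)=1$, that is, $v_i^{\otimes(d-1)}=\sum_{j<i}c_ju_j^{\otimes(d-1)}$. The rank of the matrix unfolding of the right side is the number of nonzero $c_j$. Hence $v_i=\pm u_j$ for some $j<i$. As $v_i$ maximizes $M_i\cdot v^d$ on the unit sphere, $M_i\cdot v_i^{d-1}=\lambda_iv_i$ with $\lambda_i>0$. This contradicts \eqref{eq:old}. Thus $s_i>0$, and $\sigma_i^2\ge1-\|v_i\|^{2d-2}>0$.

The condition $v_i\in D_i$ reads $\tau_i^2\le w$. Since $w<1/(d-1)$, \eqref{eq:RS} gives $\Phi_i=F_i$ on a neighborhood of $v_i$. By Theorem~\ref{thm:dich}, $\nabla F_i(v_i)=0$, that is,
\begin{equation}\label{eq:stat}
\sqrt d\,M_i\cdot v_i^{d-1}=\frac{v_i}{\tau_i}+\frac{\tau_i}2\nabla p_i(v_i).
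\end{equation}
The polynomial
\[
b(z)=B_i\cdot z^{d-1}=\frac1{\sigma_i}\Big(\langle u_i,z\rangle^{d-1}-\sum_{j<i}(B_j\cdot v_i^{d-1})(B_j\cdot z^{d-1})\Big)
\]
satisfies $b(u_i)=\sigma_i$ and $\sigma_i\nabla b(u_i)=(d-1)u_i-\frac12\nabla p_i(v_i)$. Therefore
\[
\sqrt d\,Z_i\cdot u_i^{d-1}=\sigma_ie_{r+i}+(d-1)\tau_iu_i-\frac{\tau_i}2\nabla p_i(v_i).
\]
Adding \eqref{eq:stat} gives $(M_i+Z_i)\cdot u_i^{d-1}=\ell(\tau_i)u_i$. On the other hand $(M_i+Z_i)\cdot u_i^d=F_i(v_i)=\lambda_i$. This proves $\lambda_i=\ell(\tau_i)$ and \eqref{eq:eig}. The norm of $Z_i$ follows from \eqref{eq:vee} and $B_i\cdot e_{r+i}=\tau_iu_i^{\otimes(d-2)}$.

Every orbit can thus be extended. For compactness, take a sequence of orbits along which $v_1,\dots,v_k$ converge. The type of each step is eventually constant, because $\|v\|^2\ge\mu$ on $D_i$. If the first $i-1$ limiting steps form an orbit, then their $\sigma_j$ are positive, so $M_i$ and $p_i$ converge. Hence $\Phi_i$ converges uniformly, and the limit of $v_i$ maximizes the limit of $\Phi_i$. By induction the limit is an orbit.
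\end{proof}

We also note that $Z_i$ is orthogonal to $\Sym^d(\R^{r+i-1})$, and hence to $M_i$ and to $Z_1,\dots,Z_{i-1}$.

\subsection{Limiting landscape}

We now connect $\Phi_{k+1}$ with the random residual $S_{k+1}$. Throughout this subsection, fix an orbit $o=(\lambda_i,u_i)_{i\le k}$ and put $m=r+k$. For $y=(\lambda_i',u_i')_{i\le k}\in(\R\times\Sph^{n-1})^k$, define
\[
S_i^y=S-\sum_{j<i}\lambda_j'(u_j')^{\otimes d},\qquad
\Psi_i(y)=S_i^y\cdot(u_i')^{d-1}-\lambda_i'u_i' .
\]
The output $\hat y_k$ is a zero of $\Psi=(\Psi_1,\dots,\Psi_k)$. Let $\cN_\delta=\{y:\|\Theta(y)-\Theta(o)\|<\delta\}$, and let $\Prob_y$ be the Gaussian conditional law of $G$ given $\Psi(y)=0$ for a deterministic $y$. When $k=0$ there is no conditioning.

Since $s_i>0$, for small $\delta$ and $y\in\cN_\delta$ the Gram--Schmidt process applied to $e_1,\dots,e_r,u_1',\dots,u_k'$ defines an isometry $Q_y:\R^m\to\R^n$. The vectors $Q_y^\top u_i'$ are continuous functions of $\Theta(y)$ alone, equal to $u_i$ at $\Theta(o)$. In any computation at a fixed $y$, we apply an orthogonal map fixing $\R^r$ and assume that $Q_y$ is the inclusion, so that $u_i'\in\R^m$.

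To describe $\Prob_y$, split $G=G^0+G^1+G^2$ into its independent parts of degree $0$, degree $1$ and degree at least $2$ in the last $n-m$ variables. By \eqref{eq:vee},
\[
G^1=\sqrt d\sum_{l>m}A_l\vee e_l,\qquad
\langle\Psi_i(y),e_l\rangle=\frac{A_l\cdot(u_i')^{d-1}}{\sqrt d}\quad(l>m),
\]
where the $\sqrt nA_l$ are independent standard Gaussian vectors of $\Sym^{d-1}(\R^m)$. The first $m$ coordinates of the $\Psi_i(y)$ depend on $G$ only through
\[
L_yG^0=\big(G^0\cdot(u_i')^{d-1}\big)_{i\le k}\in\R^{km}.
\]
The adjoint of $L_y$ is $(z_i)\mapsto\sum_i(u_i')^{\otimes(d-1)}\vee z_i$. It is injective: in linear coordinates $t_1,\dots,t_m$ with $t_i=\langle u_i',\cdot\rangle$ for $i\le k$, the monomials $t_i^{d-1}t_l$ are distinct because $d\ge3$. So $L_y$ is onto.

Let $N_y$ be the value of $G^0$ of least norm for which these $km$ coordinates vanish. It is continuous in $y$ and does not depend on $n$. By \eqref{eq:eig}, the tensor $\sum_iZ_i$ solves the equations at $y=o$, and it lies in the range of the adjoint of $L_o$. Therefore
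\begin{equation}\label{eq:mean}
N_o=\sum_{i\le k}Z_i,\qquad \|N_o\|_F^2=\sum_{i\le k}\|Z_i\|_F^2 .
\end{equation}
Let $P_y$ be the orthogonal projection on $\ker L_y$, and $\Pi_y$ that on the span of the $(u_i')^{\otimes(d-1)}$. Then $\Prob_y$ is the law of
\begin{equation}\label{eq:cond}
N_y+P_yG^0+\sqrt d\sum_{l>m}\big((I-\Pi_y)A_l\big)\vee e_l+G^2 .
\end{equation}

For $v$ in the unit ball of $\R^m$, define the random landscape
\[
\hat\Phi^y(v)=\max\big\{S^y_{k+1}\cdot u^d:\ \|u\|=1,\ Q_y^\top u=v\big\}.
\]

\begin{proposition}\label{prop:land}
For every $\epsilon>0$ there are $\delta,c>0$ such that, for all large $n$,
\[
\sup_{y\in\cN_\delta}\Prob_y\Big(\sup_v|\hat\Phi^y(v)-\Phi_{k+1}(v)|>\epsilon\Big)\le e^{-cn}.
\]
\end{proposition}

\begin{proof}
Realize $\Prob_y$ by \eqref{eq:cond}, and compare $S^y_{k+1}$ with the tensor
\[
T=M_{k+1}+\sqrt d\sum_{l>m}\big((I-\Pi_o)A_l\big)\vee e_l+G^2,
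\]
which does not depend on $y$. Put $M^y=X+N_y-\sum_i\lambda_i'(u_i')^{\otimes d}$. By \eqref{eq:mean}, $M^o=M_{k+1}$, so
\[
\|S^y_{k+1}-T\|_F\le\|M^y-M^o\|_F+\|G^0\|_F+\|\Pi_y-\Pi_o\|\,\|G^1\|_F .
\]
The variables $n\|G^0\|_F^2$ and $n\|G^1\|_F^2$ are chi-square with $O(1)$ and $O(n)$ degrees of freedom. For small $\delta$, the right side is therefore at most $\epsilon/2$ outside an event of exponentially small probability, uniformly in $y$. It remains to treat $T$.

Fix $v$, put $q=\|v\|^2$, and write $u=v+\sqrt{1-q}\,\theta$ with $\theta$ a unit vector orthogonal to $\R^m$. The process $\theta\mapsto T\cdot u^d$ has mean $M_{k+1}\cdot v^d$. Since $\|(I-\Pi_o)v^{\otimes(d-1)}\|_F^2=q^{d-1}-p_{k+1}(v)$, its covariance at $t=\langle\theta,\theta'\rangle$ is
\[
\frac1n\Big[d\big(q^{d-1}-p_{k+1}(v)\big)(1-q)t+\sum_{l=2}^d\binom dlq^{d-l}(1-q)^lt^l\Big]=\frac1n\,\xi_{q,p_{k+1}(v)}(t).
\]
By \eqref{eq:CS}, its expected maximum tends to $\Phi_{k+1}(v)$. Its variance is at most $1/n$. By Gaussian concentration, its maximum is within $\epsilon/4$ of $\Phi_{k+1}(v)$ except with exponentially small probability.

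Finally, $T-M_{k+1}$ is an orthogonal projection of $G$. Jensen's inequality and Gaussian concentration give $\max_{\|u\|=1}|T\cdot u^d|\le C$ except with exponentially small probability. On that event, $u\mapsto T\cdot u^d$ is Lipschitz on the sphere by polarization. The maximum over $\theta$ is then $\frac12$-Hölder in $v$, with a constant independent of $n$. As $\Phi_{k+1}$ is uniformly continuous, a union bound over a fixed finite net of the ball completes the proof.
\end{proof}

The next result transfers exponential estimates from $\Prob_y$ to the true output of deflation.

\begin{proposition}\label{prop:transfer}
For every $a>0$, all small enough $\delta>0$, all large $n$ and every Borel set $\cB$ of pairs $(y,G)$,
\[
\Prob\big(\hat y_k\in\cN_\delta,\ (\hat y_k,G)\in\cB\big)\le e^{an}\sup_{y\in\cN_\delta}\Prob_y\big((y,G)\in\cB\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
The case $k=0$ is trivial. The field $\Psi$ maps a manifold of dimension $kn$ smoothly into $\R^{kn}$. For each $y\in\cN_\delta$, $\Psi(y)$ is a surjective affine function of $G$. So it has a Gaussian density $\varphi_y$, and by Sard's theorem the zeros of $\Psi$ in $\cN_\delta$ are almost surely nondegenerate. The weighted Kac--Rice formula \cite[Theorem 6.4]{AW} states that
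\begin{equation}\label{eq:KR}
\Exp\,\#\{y\in\cN_\delta:\Psi(y)=0,\ (y,G)\in\cB\}
=\int_{\cN_\delta}\Exp_y\big[J(y)\mathbf 1_\cB(y,G)\big]\varphi_y(0)\,dy,
\end{equation}
where $J=|\det D\Psi|$. (It is given there for bounded continuous weights, and extends to indicators because both sides are finite measures in $\cB$.) The left side bounds the probability in the statement. By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eq:goal}
\operatorname{vol}(\cN_\delta)\cdot\sup_y\varphi_y(0)\cdot\sup_y(\Exp_yJ^2)^{1/2}\le e^{an}.
\end{equation}
Below, $\varepsilon$ denotes quantities that tend to $0$ as $n\to\infty$ and then $\delta\to0$, uniformly in $y\in\cN_\delta$.

\emph{Volume.} The sphere has volume $(2\pi e/n)^{n/2}e^{o(n)}$. The squared distance from a uniform unit vector to a subspace of fixed dimension $m'$ has the law $\mathrm{Beta}(\frac{n-m'}2,\frac{m'}2)$. So this distance is at most $t$ with probability at most $t^ne^{o(n)}$. On $\cN_\delta$, the distance from $u_i'$ to the span of $\R^r,u_1',\dots,u_{i-1}'$ is $s_i+\varepsilon$. Integrating successively,
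\[
\operatorname{vol}(\cN_\delta)\le e^{n\varepsilon}\prod_{i\le k}(2\pi e/n)^{n/2}s_i^n .
\]

\emph{Density.} For each $l>m$, the vector $(\langle\Psi_i(y),e_l\rangle)_{i\le k}$ is centered with covariance $K_y/(dn)$, where $K_y$ is the Gram matrix of the $(u_i')^{\otimes(d-1)}$. We have $\det K_o=\prod_i\sigma_i^2$. The remaining $km$ coordinates have density at most $Cn^{km/2}\exp(-n\|N_y\|_F^2/2)$ at $0$. All these blocks are independent, so \eqref{eq:mean} gives
\[
\varphi_y(0)\le e^{n\varepsilon}\prod_{i\le k}\Big(\frac{dn}{2\pi\sigma_i^2}\Big)^{n/2}e^{-n\|Z_i\|_F^2/2}.
\]

\emph{Jacobian.} Since $\Psi_i$ involves only the first $i$ pairs, $D\Psi$ is block triangular. Hence $J=\prod_i|\det(\lambda_i'-H_i)|$, where $H_i$ is the compression of $(d-1)S_i^y\cdot(u_i')^{d-2}$ to $(u_i')^\perp$. The further compression $H_i'$ to the last $n-m$ coordinates involves only $G^2$. Under $\Prob_y$ it is thus a GOE matrix with off-diagonal variance $(d-1)/(dn)$, whose limiting spectral law $\nu$ is the semicircle law on $[-E_\infty,E_\infty]$.

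Let $f_i(x)=\log\max\{|\lambda_i'-x|,(E_0-E_\infty)/2\}$. This function is Lipschitz and has two intervals of monotonicity. Cauchy interlacing gives
\[
\log|\det(\lambda_i'-H_i)|\le\tr f_i(H_i)\le\tr f_i(H_i')+C\log(2+\|H_i\|).
\]
By \eqref{eq:cond}, each moment of $\|H_i\|$ is at most polynomial in $n$. The variable $\tr f_i(H_i')$ is an $O(1)$-Lipschitz function of standard Gaussian variables, so its centered exponential moments of any fixed order are bounded. Since $\lambda_i\ge E_0$, Wigner's theorem shows that its mean is $n(U(\lambda_i)+\varepsilon)$, where $U(\lambda)=\int\log(\lambda-x)\,\nu(dx)$. Hölder's inequality now yields
\[
(\Exp_yJ^2)^{1/2}\le e^{n\varepsilon}\prod_{i\le k}e^{nU(\lambda_i)}.
\]

\emph{Cancellation.} The left side of \eqref{eq:goal} is therefore at most $\exp(n\varepsilon+n\sum_i\Sigma_i)$, with
\[
\Sigma_i=\tfrac12+\log(\sqrt d\,\tau_i)-\tfrac12\|Z_i\|_F^2+U(\lambda_i).
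\]
For $0<\tau<(d-1)^{-1/2}$, the semicircle law satisfies $\int(\ell(\tau)-x)^{-1}\nu(dx)=\sqrt d\,\tau$. Integrating, and using $U(\lambda)-\log\lambda\to0$ at infinity, we get
\[
U(\ell(\tau))=-\log(\sqrt d\,\tau)+\tfrac12(d-1)\tau^2 .
\]
At an aligned step, \eqref{eq:tau} gives $\Sigma_i=0$. At a null step, $\tau_i=1$ and $\|Z_i\|_F=\lambda_i=E_0=\ell(\sqrt w)$. By \eqref{eq:E0},
\[
2\Sigma_i=1+(d-1)w+\log\frac1w-E_0^2=\kappa E_0+\frac\mu\kappa E_0-E_0^2=0 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Limiting summary statistics}

We can now prove the main result. It makes no assumption on the weights or on the correlations.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $r\ge1$, $k\ge1$ and $X\in\Sym^d(\R^r)$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\Prob\big(\dist(\Theta(\hat y_k),\cO_k)>\epsilon\big)\le e^{-cn}.
\]
Consequently, almost surely, the summary statistics are bounded and each of their limit points comes from an orbit of \eqref{eq:R}. If the orbit of length $k$ is unique, then $\hat\lambda_i\to\lambda_i$, $\langle\hat u_i,x_j\rangle\to\rho_{ij}$ and $\langle\hat u_i,\hat u_j\rangle\to\eta_{ij}$ almost surely for the first $k$ steps.
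\end{theorem}

\begin{proof}
We argue by induction, starting from the empty statement for $k=0$. Assume the bound for $k$, and fix $\epsilon>0$ and an orbit $o$ of length $k$. Suppose that $y=\hat y_k$ satisfies
\begin{equation}\label{eq:good}
y\in\cN_\delta\qquad\text{and}\qquad\sup_v|\hat\Phi^y(v)-\Phi_{k+1}(v)|\le\epsilon' .
\end{equation}
The point $\hat v=Q_y^\top\hat u_{k+1}$ maximizes $\hat\Phi^y$, with value $\hat\lambda_{k+1}$. Hence
\[
|\hat\lambda_{k+1}-\max\Phi_{k+1}|\le\epsilon',\qquad \Phi_{k+1}(\hat v)\ge\max\Phi_{k+1}-2\epsilon' .
\]
By continuity and compactness, $\hat v$ is as close as we wish to a maximizer of $\Phi_{k+1}$ when $\epsilon'$ is small. By Theorem~\ref{thm:dich}, that maximizer extends $o$ to an orbit of length $k+1$. The vectors $\hat u_{k+1}$ and $\hat v$ have the same projection on $\R^r$, and $\langle\hat u_{k+1},\hat u_j\rangle=\langle\hat v,Q_y^\top\hat u_j\rangle$ for $j\le k$. We can therefore fix $\epsilon'$ so that, for all small $\delta$, \eqref{eq:good} implies $\dist(\Theta(\hat y_{k+1}),\cO_{k+1})\le\epsilon$.

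Proposition~\ref{prop:land}, applied with $\epsilon'$, gives a rate $c_o>0$, which remains valid when $\delta$ is decreased. Apply Proposition~\ref{prop:transfer} with $a=c_o/4$, taking for $\cB$ the failure of the second condition in \eqref{eq:good}. For some $\delta_o>0$ and all large $n$, we obtain
\[
\Prob\big(\|\Theta(\hat y_k)-\Theta(o)\|<\delta_o,\ \dist(\Theta(\hat y_{k+1}),\cO_{k+1})>\epsilon\big)\le e^{-c_on/4}.
\]
By Lemma~\ref{lem:orbit}, finitely many of the open balls with center $\Theta(o)$ and radius $\delta_o$ cover a uniform neighborhood of $\cO_k$. By the induction hypothesis, $\Theta(\hat y_k)$ falls outside their union with exponentially small probability. A union bound proves the estimate for $k+1$. The almost sure statements follow from the Borel--Cantelli lemma.
\end{proof}

The transition at step $i$ thus occurs exactly when $\max_{D_i}F_i$ crosses $E_0$, and it is discontinuous. Below it, $\hat\lambda_i$ is close to $E_0$ and $\hat u_i$ is nearly orthogonal to the spikes and to the earlier estimates. Above it, the squared projection of $\hat u_i$ on the span of $\R^r,\hat u_1,\dots,\hat u_{i-1}$ is asymptotically at least $1-w>(d-2)/(d-1)$. Only boundedly many steps can be of the second kind.

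\begin{corollary}\label{cor:stop}
Every orbit has at most $\|X\|_F^2/\log(1/w)$ aligned steps. If $\max_{D_i}F_i<E_0$ at some step of an orbit, then the same holds at all later steps.
\end{corollary}

\begin{proof}
Since $Z_i\perp M_i$ and $(M_i+Z_i)\cdot u_i^d=\lambda_i$, we have $\|M_{i+1}\|_F^2=\|M_i\|_F^2+\|Z_i\|_F^2-\lambda_i^2$. At an aligned step, \eqref{eq:tau} with $\omega=\tau_i^2\le w$ gives
\begin{equation}\label{eq:drop}
\|M_i\|_F^2-\|M_{i+1}\|_F^2=\frac{1+(d-2)\omega-(d-1)\omega^2}{d\omega}.
\end{equation}
The right side decreases in $\omega$ and equals $\log(1/w)$ at $\omega=w$. Null steps leave $M_i$ unchanged, so the first claim follows.

If $\max_{D_i}F_i<E_0$, then $0$ is the only maximizer of $\Phi_i$. Moreover $M_{i+1}=M_i$ and $p_{i+1}(v,\zeta)=p_i(v)+\zeta^{2d-2}$. Suppose that $F_{i+1}(v,\zeta)\ge E_0$ at a point of $D_{i+1}$. Then \eqref{eq:mono} gives $\Phi_i(v)\ge E_0$, so $v=0$. But then $F_{i+1}(v,\zeta)\le\sqrt{dw}<E_0$, a contradiction.
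\end{proof}

To discuss uniqueness, we first solve step one. For $\beta\ge0$, let
\[
\Gamma(\beta)=\max_{\mu\le q\le1}\big\{\beta q^{d/2}+\sqrt{d(1-q)}\big\}.
\]
The derivative in $q$ has the sign of $d\beta^2q^{d-2}(1-q)-1$, and $q^{d-2}(1-q)$ decreases strictly on $[\mu,1]$. Hence $\Gamma(\beta_c)=E_0$, and for $\beta>\beta_c$ the only maximizer is the root $q_\beta\in(\mu,1)$ of $d\beta^2q^{d-2}(1-q)=1$. The function $\Gamma$ is strictly increasing, and at every step
\begin{equation}\label{eq:Gamma}
\max_{D_i}F_i\le\Gamma(\beta)\qquad\text{whenever }M_i\cdot z^d\le\beta\text{ for all unit }z .
\end{equation}
Put $\beta=\max_{\|z\|=1}X\cdot z^d$. Since $p_1=0$, the first step is null if $\beta<\beta_c$. If $\beta>\beta_c$ it is aligned, with $\lambda_1=\Gamma(\beta)$ and $v_1=\sqrt{q_\beta}\,a$, where $a$ maximizes $X\cdot z^d$ on the unit sphere. For $r=1$ this is the transition of \cite{JLM}.

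If $X=\beta a^{\otimes d}$ with $\beta>\beta_c$, then \eqref{eq:drop} with $\omega=1-q_\beta$ gives
\begin{equation}\label{eq:res}
\|M_2\|_F^2=\frac{(1-\omega)^{2-d}-1-(d-2)\omega+(d-1)\omega^2}{d\omega}\le\beta_c^2-\log\frac1w<\beta_c^2 .
\end{equation}
Indeed, the fraction is a power series in $\omega$ with nonnegative coefficients, so it is at most its value at $\omega=w$. By \eqref{eq:Gamma}, the only maximizer of $\Phi_2$ is then $0$.

\begin{corollary}\label{cor:weak}
Let $0\le r_0\le r$ and $\beta_1>\dots>\beta_{r_0}>\beta_c>\beta_{r_0+1}\ge\dots\ge\beta_r>0$. There is $\alpha_0>0$ such that, whenever $|\alpha_{ij}|\le\alpha_0$ for all $i\ne j$, the orbit of every length is unique. Hence all summary statistics converge almost surely. Exactly the first $r_0$ steps are aligned. For $i\le r_0$, $\lambda_i\to\Gamma(\beta_i)$ and $\rho_{ii}^2\to q_{\beta_i}$ as $\alpha\to I$.
\end{corollary}

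\begin{proof}
First let $\alpha=I$. We show by induction that $v_i=\sqrt{q_{\beta_i}}\,e_i$ for $i\le r_0$. If this holds before step $i$, then
\[
M_i=\sum_{j<i}R_j+\sum_{j\ge i}\beta_je_j^{\otimes d},
\]
where $R_j$ is supported on the span of $e_j,e_{r+j}$, and $\|R_j\|_F<\beta_c$ by \eqref{eq:res}. The summands are supported on mutually orthogonal subspaces. For $i\le r_0$, the maximum of $M_i\cdot z^d$ on the unit sphere is therefore $\beta_i$, attained only at $e_i$ (up to sign for even $d$). Since $p_i(e_i)=0$, the only maximizer of $\Phi_i$ is $\sqrt{q_{\beta_i}}\,e_i$. For $i=r_0+1$ the maximum on the sphere is less than $\beta_c$, so by \eqref{eq:Gamma} the only maximizer of $\Phi_i$ is $0$.

For $i\le r_0$, the function $\Phi_i$ has the same Hessian at $v_i$ as $\beta_i\langle v,e_i\rangle^d+\sqrt{d(1-\|v\|^2)}$, because $d\ge3$. With $\omega=1-q_{\beta_i}<w$, its eigenvalues are $\sqrt d\,\omega^{-3/2}((d-1)\omega-1)$ along $e_i$ and $-\sqrt{d/\omega}$ in the other directions. All are negative.

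Now let $\alpha\to I$. Suppose that the first $i-1$ steps are unique and tend to those just found. Then $\Phi_i$ converges uniformly, and for $i\le r_0$ also in $C^2$ near $\sqrt{q_{\beta_i}}\,e_i$. Its maximizers eventually lie in a small ball on which it is strictly concave, so step $i$ is unique and converges too. For $i=r_0+1$ the maximizers approach $0$, and by Theorem~\ref{thm:dich} they eventually equal $0$. Corollary~\ref{cor:stop} covers all later steps.
\end{proof}

After an aligned first step, the second one is also explicit. With $\eta=\langle v,u_1\rangle$ and $\zeta=\langle v,e_{r+1}\rangle$,
\begin{equation}\label{eq:F2}
F_2(v)=X\cdot v^d+\sqrt d\,\zeta\eta^{d-1}-\lambda_1\eta^d+\sqrt{d(1-\|v\|^2)(1-\eta^{2d-2})}.
\end{equation}
If the second step is aligned, then \eqref{eq:stat} at $v=v_2$ reads
\[
\frac{v}{\sqrt d\,\tau_2}=X\cdot v^{d-1}+\frac{\eta^{d-1}}{\sqrt d}e_{r+1}-\chi u_1,\qquad
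\chi=\lambda_1\eta^{d-1}-\frac{d-1}{\sqrt d}\eta^{d-2}(\zeta-\tau_2\eta^{d-1}).
\]
Since $u_1=v_1+\tau_1e_{r+1}$, separating the components and solving for $\chi$ gives
\begin{equation}\label{eq:step2}
\frac{\bar v}{\sqrt d\,\tau_2}=X\cdot\bar v^{d-1}-\chi v_1,\qquad
\zeta=\tau_2\eta^{d-1}-\sqrt d\,\tau_1\tau_2\chi,\qquad
\chi=\frac{\lambda_1\eta^{d-1}}{1-(d-1)\tau_1\tau_2\eta^{d-2}} .
\end{equation}
We use this in the case studied numerically in \cite{SGG}, with no smallness condition on the correlation.

\begin{corollary}\label{cor:23}
Let $r=2$ and $d=3$. For Lebesgue-almost every $(\beta_1,\beta_2,\alpha_{12})\in(0,\infty)^2\times(-1,1)$, there is exactly one orbit of length two. The weights and alignments of both deflation steps then converge almost surely to those of this orbit.
\end{corollary}

\begin{proof}
The map $(\beta_1,\beta_2,x_1,x_2)\mapsto X$ from $(0,\infty)^2\times\Sph^1\times\Sph^1$ to $\Sym^3(\R^2)\simeq\R^4$ is a local diffeomorphism where $x_1\ne\pm x_2$. Indeed, the range of its differential contains the four independent tensors $x_i^{\otimes2}\vee x_j$. Uniqueness is invariant under orthogonal maps of $\R^2$. It therefore suffices to prove it for almost every $X\in\Sym^3(\R^2)$.

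The function $X\mapsto\beta=\max_{\|z\|=1}X\cdot z^3$ is a norm. Where it is differentiable, every maximizer $a$ has $a^{\otimes3}$ equal to the gradient. So for almost every $X$ the maximizer $a$ is unique and $\beta\ne\beta_c$. If $\beta<\beta_c$, both steps are null by Corollary~\ref{cor:stop}.

Let $\beta>\beta_c$. In the coordinates $(z_a,z_b)$ of the direct orthonormal basis $(a,b)$,
\[
X\cdot z^3=\beta z_a^3+c_1z_az_b^2+c_2z_b^3 .
\]
The quantities $u_1,\lambda_1,Z_1$ depend only on $(a,\beta)$. Hence $\Phi_2(v)=\Phi_2^0(v)+c_1v_av_b^2+c_2v_b^3$, where $\Phi_2^0$ is the second landscape of the signal $\beta a^{\otimes3}$. For fixed $(a,\beta)$, the maximum of this expression over $v$ is convex in $(c_1,c_2)\in\R^2$, and so differentiable almost everywhere. The map $(a,\beta,c_1,c_2)\mapsto X$ is smooth between manifolds of dimension four, so it sends null sets to null sets. By Fubini's theorem we may therefore assume differentiability. All maximizers of $\Phi_2$ then share the same pair $(v_av_b^2,v_b^3)$.

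If their common $v_b$ is zero, every maximizer satisfies $\Phi_2^0(v)=\Phi_2(v)\ge E_0$. By \eqref{eq:res} this forces $v=0$.

Otherwise all maximizers lie in $D_2$ and have the same $\bar v$. They have the same $\tau_2$, because $\lambda_2=\ell(\tau_2)$ and $\tau_2^2\le w$. Since $v_1\neq0$, the first equation in \eqref{eq:step2} shows that they have the same $\chi$. Now use the second equation, with $\eta=\langle\bar v,v_1\rangle+\tau_1\zeta\in[-1,1]$. The last coordinates of two maximizers satisfy $|\zeta-\zeta'|\le2\tau_1\tau_2|\zeta-\zeta'|$. As $2\tau_1\tau_2\le2w<1$, the two maximizers coincide.
\end{proof}

\section{Discussion}\label{sec:disc}

The simulations of \cite{SGG} show a floor in $\hat\lambda_2$ and a loss of alignment when the weaker spike is small. Their assumption of nonzero alignments excludes this regime. In Theorem~\ref{thm:main} it corresponds to a null step. The floor is $E_0$, which lies strictly above the spectral edge $E_\infty$ appearing in their assumption, and the second step leaves the floor exactly when the maximum of \eqref{eq:F2} over $D_2$ exceeds $E_0$. The floor is the same for all steps and all signals, so it gives a stopping level for deflation that requires no knowledge of $r$, the weights or the correlations.

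It is instructive to compare \eqref{eq:R} with the system (S) of \cite{SGG}. Their function $h$ satisfies $h(\ell(\tau))=1/(\sqrt d\,\tau)$ for $\tau^2\le w$. At the first step, \eqref{eq:tau} and \eqref{eq:stat} give their equations. When the first two steps are aligned, \eqref{eq:step2} gives
\[
h(\lambda_2)\rho_{2j}=\sum_{l=1}^r\beta_l\alpha_{jl}\rho_{2l}^{d-1}
-\frac{\lambda_1\rho_{1j}\eta_{12}^{d-1}}{1-(d-1)\tau_1\tau_2\eta_{12}^{d-2}},
\]
whereas (S) has $1$ in place of the denominator. So (S) is not exact for the maximizers when $\rho_{1j}\eta_{12}\ne0$. The denominator is $1+O(1/(\lambda_1\lambda_2))$, which is consistent with the good numerical agreement reported in \cite{SGG}.

A set of orbits is needed in Theorem~\ref{thm:main}, because convergence can fail at a tie. For two orthogonal spikes of equal weight above $\beta_c$, symmetry shows that $\hat u_1$ aligns with each of them with probability tending to $1/2$. We have not determined the probabilities with which general ties are resolved. Nor have we shown that ties are exceptional outside the settings of Corollaries~\ref{cor:weak} and~\ref{cor:23}, although for a given signal this is a finite-dimensional question. Finally, as in \cite{SGG}, the results concern Gaussian noise, fixed rank and exact rank-one maximizers.

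\end{document}
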